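# Optimal approximation from follower queries in multi-period Stackelberg–Cournot markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Shanbhag and Staudigl solve monotone hierarchical games to any accuracy with polynomially many lower-level solves, provided that each leader's implicit cost is convex. This hypothesis can fail in their virtual power plant application. We determine the best guarantee available without it for one leader with a convex cost, who faces $M$ Cournot followers with arbitrary convex costs over $T$ periods with affine prices. The answer is an explicit factor $\rho_M$, with $\rho_1\approx1.023$ and $\rho_M=\frac12\ln M-\ln3+o(1)$. A deterministic method earns a $1/\rho_M$ share of the optimal profit, up to a dimension-free additive error $O(1/n)$, from $3n+1$ exact follower solves at unrestricted points. Every smaller factor requires $\exp(\Omega(T))$ queries, even for randomized methods and smooth follower costs. If marginal costs may be general monotone operators, we also find the optimal factor, which grows like $\sqrt M/4$.

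## 1 Introduction

We study a leader who sells quantities $x\in\mathbb R^T$ over $T$ periods and anticipates the reaction of $M\ge1$ followers:

$$
\mathrm{OPT}=\max_x\ \pi(x),\qquad \pi(x)=\langle x,p(x)\rangle-C(x),\qquad p(x)=a-x-\sum_{j=1}^Mv_j(x).\tag{P}
$$

Here $C$ is the leader's cost and $p(x)$ is the vector of prices. Period-dependent price slopes can be normalized to one by rescaling quantities. The followers' sales $v_j=v_j(x)$ solve

$$
a-x-\sum_{i=1}^M v_i-v_j\in A_j(v_j),\qquad j=1,\dots,M.\tag{1.1}
$$

We call the followers *optimizing* if $A_j=\partial k_j$ for convex costs $k_j$. In that case (1.1) describes their Cournot equilibrium. We call them *monotone* if the $A_j$ are arbitrary maximal monotone operators, as in a lower level given by a variational inequality.

Problem (P) is a multi-period version of the model of Sherali, Soyster and Murphy [18]. With $M=1$ it contains the problem of a generating firm in the power market of Cui, Shanbhag and Staudigl [8, Section 5], where the follower is a virtual power plant (VPP).

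The method of [8] reaches an expected gap $\varepsilon$ with $O(\varepsilon^{-3})$ follower solves, up to factors polynomial in the dimension. Its key hypothesis is *implicit convexity*, which in (P) says that the revenue $\langle x,p(x)\rangle$ is concave. The authors argue by analogy that their market has this property, and they list nonconvexity as a topic for further research. A single capacity limit can destroy the property (Section 5). We ask how much of the guarantee survives.

### 1.1 Our contributions and related work

**Two exact thresholds.** For each class of followers we find the smallest approximation factor attainable with subexponentially many queries.

| | $M=1$ | $M=2$ | $M=3$ | $M\to\infty$ |
|---|---|---|---|---|
| optimizing followers, $\rho_M$ | 1.023 | 1.051 | 1.078 | $\frac12\ln M-\ln 3+o(1)$ |
| monotone followers, $\rho^{\rm mon}_M$ | 1.030 | 1.077 | 1.125 | $\frac14\sqrt M+\frac12+o(1)$ |

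The hard instances satisfy every assumption of [8] except implicit convexity. Subexponentially many queries cannot distinguish them from an instance that satisfies this assumption too. They use general follower costs, rather than the particular devices of the VPP in [8]. The upper bounds concern a single leader, or one leader's best response in a game.

**Hierarchical optimization and games.** Conditions for concavity of a Stackelberg leader's profit in a single market are given in [12, 18]. The global complexity guarantees of [7, 8, 9] assume implicit convexity. Without it, smoothing methods target stationary points [9, 20], and a local maximum of (P) can lose a factor close to $9/8$ already for $M=1$. We know of no earlier matching approximation bounds for (P).

**Pricing from demand queries.** With optimizing followers, (P) is a multi-product monopoly problem whose inverse demand is the gradient of a concave function. Roth, Ullman and Wu [16] solve such problems from demand queries under a homogeneity condition that makes revenue concave. Ji, Mehta and Telgarsky [13] give query bounds for separable data. We assume neither property. Our rounding step is related to the single-price strategies that give logarithmic guarantees in combinatorial pricing [2, 4].

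**Techniques.** Penalizing the follower's duality gap is classical [1], as is rewriting a strategic producer's revenue by strong duality [17]. We solve the resulting relaxation by Douglas–Rachford splitting [14], with its standard ergodic analysis [10]. Turning a relaxation gap into a query lower bound follows the spirit of Vondrák's symmetry gap [19]. Our supremum of tangent planes is modelled on the wall function of Bubeck, Jiang, Lee, Li and Sidford [5]. The method for monotone followers uses a conjectured response, a familiar device in power markets [11]. The new ingredient is a planting construction that realizes the relaxed value as a true profit, which makes the bounds meet exactly.

## 2 Preliminaries

The following assumptions hold throughout. All norms are Euclidean.

**Assumption 1.** Each $A_j$ is maximal monotone. For optimizing followers, $k_j:\mathbb R^T\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

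**Assumption 2.** $C$ is closed and convex, $C(0)=0$, and $\|x\|\le D$ on $X=\operatorname{dom}C$.

The system (1.1) is strongly monotone, so it has a unique solution for every $x\in\mathbb R^T$. An algorithm knows $a$, $M$ and $C$. A *follower solve* returns $(v_j(x))_j$ at a chosen $x\in\mathbb R^T$. In the lower bounds the $A_j$ are single-valued, and a *query* is either a follower solve or an evaluation of the $A_j$ at a chosen point. Only queries are counted.

Set

$$
\mu=\frac1{M+1},\qquad r=\sqrt\mu,\qquad \tau=\frac{1+r}{1-r},
$$

so that $\tau(1-\mu)=(1+r)^2<3$. The next lemma is proved in Appendix A.1.

**Lemma 2.1.** The price maps generated by $M$ monotone followers are exactly the maps

$$
p(x)=p_0-x+(1-\mu)J(x),\tag{2.1}
$$

where $J=(I+B)^{-1}$, the operator $B$ is maximal monotone, and $0\in B(0)$. Optimizing followers correspond to $B=\partial c$, that is, $J=\operatorname{prox}_c$, with $c$ proper, closed and convex. For any $v_0$, the map (2.1) is realized by identical followers with

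$$
a=p_0+Mv_0,\qquad A_j(v)=p_0-v_0-B\big((v_0-v)/\mu\big),\qquad v_j(x)=v_0-\mu J(x).\tag{2.2}
$$

Once $p_0=p(0)$ is known, a follower solve evaluates $J$. Write $y=J(x)$ and $m=x-y\in B(y)$. Both are monotone nonexpansive functions of $x$, and $\|y\|^2+\|m\|^2\le\|x\|^2$. Moreover, $p(x)=p_0-m-\mu y$. We will use repeatedly the identity

$$
\langle y+m,\ m+\mu y\rangle=\|m-ry\|^2+(1+r)^2\langle y,m\rangle,\tag{2.3}
$$

which holds for all vectors $y,m$. With $C_0(x)=C(x)-\langle p_0,x\rangle$, it gives

$$
\pi(y+m)=-\|m-ry\|^2-(1+r)^2\langle y,m\rangle-C_0(y+m)\qquad\text{if }m\in B(y).\tag{2.4}
$$

We now define the threshold. Call $q:\mathbb R\to\mathbb R$ *admissible* if all its difference quotients lie in $[-1,-\mu]$. For $P>0$, the largest admissible function with $tq(t)\le P$ on $(0,1]$ is

$$
q_P(t)=\min_{0<s\le1}\Big\{\frac Ps+\max\big(s-t,\ \mu(s-t)\big)\Big\}.
$$

The minimizing $s$ is the projection of $t$ onto $[s_0,s_1]$, where $s_0=\min(1,\sqrt P)$ and $s_1=\min(1,\sqrt{P/\mu})$. Thus $tq_P(t)$ is an increasing concave parabola on $[0,s_0]$, equals $P$ on $[s_0,s_1]$, and is a decreasing concave parabola on $[s_1,1]$. In particular, it is concave on $[0,1]$.

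For $\alpha\in\mathcal I=[1-1/\tau,1]$ we always write $\beta=\alpha+1/\tau\in[1,2]$.

**Definition 2.2.** Let

$$
H(q,\alpha)=\tau\int_\alpha^\beta q(t)\,dt+\frac\tau2\Big[(\beta-1)^2-\mu(1-\alpha)^2\Big],
\qquad
\rho_M=\sup_{P>0}\ \min_{\alpha\in\mathcal I}\frac{H(q_P,\alpha)}P .
$$

## 3 A relaxation and rounding algorithm for optimizing followers

When $m\in\partial c(y)$, we have $\langle y,m\rangle=c(y)+c^*(m)$. We substitute this in (2.4) and then drop the constraint $m\in\partial c(y)$. This yields the concave function $\bar\pi=-(1+r)^2(F+K)$, where

$$
F(y,m)=c(y)+c^*(m),\qquad K(y,m)=\frac{\|m-ry\|^2+C_0(y+m)}{(1+r)^2}.
$$

By Moreau's decomposition, $\operatorname{prox}_F(w^1,w^2)=(J(w^1),\,w^2-J(w^2))$, which costs two follower solves. Evaluating $\operatorname{prox}_K$ is a convex problem in the leader's own data.

**Algorithm 1** (input $n\ge1$).

1. Obtain $p_0$ from a follower solve at $0$. Set $w_0=0\in\mathbb R^{2T}$.
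2. For $i=0,\dots,n-1$, compute
$$\xi_i=\operatorname{prox}_F(w_i),\qquad \zeta_i=\operatorname{prox}_K(2\xi_i-w_i),\qquad w_{i+1}=w_i+\zeta_i-\xi_i.$$
3. Let $\bar\zeta=(\bar y,\bar m)=\frac1n\sum_i\zeta_i$ and $\bar x=\bar y+\bar m$.
4. Return the most profitable point $\hat x$ among $j\bar x/n$, $j=0,\dots,n$.

**Discussion.** The relaxation lets the leader dictate the followers' response, at a charge of $(1+r)^2$ per unit of the duality gap $c(y)+c^*(m)-\langle y,m\rangle$. The lower bound shows that the leader can really buy such a response at this rate. She sells at a loss in a hidden set of other periods, and the followers' joint cost makes them retreat in the profitable period. This is a cross-market effect of the kind studied in [6].

## 4 Main Results

The theorems are proved in Section 6, and the proposition in Appendix A.2.

### 4.1 Optimizing followers

**Theorem 4.1.** Let Assumptions 1 and 2 hold, with optimizing followers. Algorithm 1 uses $3n+1$ follower solves and returns $\hat x\in X$ with

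$$
\mathrm{OPT}\le\rho_M\,\pi(\hat x)+\frac{(16+\rho_M)D^2}{n}.
$$

**Theorem 4.2.** Fix $M\ge1$ and $1<\rho<\rho_M$. There are constants $\nu,D,\Lambda>0$ such that, for all sufficiently large $T$, there are a reference instance and a finite family of instances of (P) with the following properties.

1. All these instances share $a$ and $C$. The set $X$ is a box contained in the ball of radius $D$, and $C$ is linear on it. The followers are identical and optimizing, with $\Lambda$-Lipschitz marginal costs. Prices and follower sales are positive on $X$.
2. The reference instance has concave profit on $X$. Each member of the family has $\mathrm{OPT}\ge\nu$.
3. Run any randomized algorithm making at most $\exp(\nu T)$ queries on a uniformly random member of the family. With probability at least $1-\exp(-\nu T)$, it receives the same answers as on the reference instance, and its output satisfies $\rho\,\pi(\hat x)<\mathrm{OPT}$.

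The ratio $D^2/\mathrm{OPT}$ is bounded on this family. Hence every factor above $\rho_M$ is attained on it with a number of queries independent of $T$, while the factor $\rho$ requires exponentially many.

**Proposition 4.3.** Let $u=\dfrac{\sqrt M}{\tau(1+\sqrt M)}$. For $M\ge2$,

$$
\rho_M=1+\tau\Big(\ln\frac1{1-u}-u\Big),\tag{4.1}
$$

and so $\rho_M=\frac12\ln M-\ln3+o(1)$. For $M=1$ we have $1.0226<\rho_1<1.0228$.

### 4.2 Monotone followers

**Theorem 4.4.** Let $\rho_M^{\rm mon}=(1+r)^2/(4r)$.

(a) Under Assumptions 1 and 2, with monotone followers, $O(M\log(2+MD^2/\varepsilon))$ follower solves suffice to find $\hat x\in X$ with $\mathrm{OPT}\le\rho^{\rm mon}_M\pi(\hat x)+\varepsilon$.

(b) Theorem 4.2 holds with monotone followers in place of optimizing ones, and with $\rho^{\rm mon}_M$ in place of $\rho_M$.

The guarantees of [8] do not depend on whether the lower level has a potential. Without implicit convexity, this distinction separates factors of order $\log M$ and $\sqrt M$.

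## 5 Consequences for hierarchical games in power markets

Consider a firm in [8, Section 5], with affine prices and convex costs, and fix the other players' decisions. Let $x$ be its photovoltaic sales, and let $C(x)$ be the conventional profit that it forgoes by making these sales. Let $k_1(v)$ be the least operating cost at which its VPP can sell the profile $v$. The storage, ramping and load constraints are linear, so $k_1$ is convex. The firm therefore solves (P) with $M=1$.

**Example 5.1.** Take one period with price $12-x-v$. Let the VPP have 4 units of photovoltaic power, no load, and no curtailment cost. For $0\le x\le12$, its response is $v(x)=\min\{4,(12-x)/2\}$. The firm's revenues at $x=3,4,5$ are $15$, $16$ and $17.5$. Since $15+17.5>2\cdot16$, the revenue is not concave.

The model in [8] is ultimately posed with a penalized and regularized VPP. The strict inequality above persists for any approximation whose response is close enough to $v$ at these three points.

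If the capacity is $w\in(3,4)$ instead, the revenue has a strict local maximum of value $(12-w)^2/4$ at $x=(12-w)/2$. The point $x=6$ earns $18$, and the ratio tends to $9/8$ as $w\uparrow4$. In contrast, Algorithm 1 earns more than $97.7\%$ of the optimum for every convex VPP, up to its additive error.

**Corollary 5.2.** There are single-leader, noise-free games in dimension $T$ that satisfy Assumptions 1, 2 and 4 of [8], with constants $O(\sqrt T)$, and have the following property. Every method making $\exp(o(T))$ queries has worst-case expected gap bounded below by a positive constant, for all large $T$.

*Proof.* Use the family of Theorem 4.2 with $M=1$. In the notation of [8], let $f$ be the linear cost, $g(x,v)=-\langle x,a-x-v\rangle$, and $\phi(x,v)=\nabla k_1(v)+2v+x-a$. Then $\phi(x,\cdot)$ is strongly monotone and Lipschitz, and $V=\nabla f$ is constant. The entries of $a$, $p_0$ and $V$ are bounded independently of $T$ in the construction, which gives the stated constants. Since $V$ is constant, the gap function of [8] equals $\mathrm{OPT}-\pi(x)$. At the output, this exceeds $(1-1/\rho)\nu$ with probability at least $1-\exp(-\nu T)$. ∎

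## 6 Proofs of the Main Theorems

### 6.1 The relaxation along a ray

Both bounds for optimizing followers rest on one identity. Fix $x\in X\setminus\{0\}$ and put

$$
y(t)=J(tx),\qquad m(t)=tx-y(t),\qquad q(t)=\frac{\langle x,p(tx)\rangle-C(x)}{\|x\|^2}.
$$

By (2.1),

$$
\|x\|^2q(t)=-C_0(x)-\mu t\|x\|^2-(1-\mu)\langle x,m(t)\rangle.\tag{6.1}
$$

Since $I-J$ is monotone and nonexpansive, $q$ is admissible. For $\alpha\in\mathcal I$, define the following affine minorant of $F$:

$$
\ell(y,m)=c(y(\beta))+\langle m(\beta),y-y(\beta)\rangle+c^*(m(\alpha))+\langle y(\alpha),m-m(\alpha)\rangle .
$$

**Lemma 6.1.** If $y+m=x$, then

$$
-(1+r)^2(\ell+K)(y,m)=\|x\|^2H(q,\alpha)-(1+r)^2R,
$$

where $R=\frac12\|y-y(\beta)\|^2+\frac12\|m-m(\alpha)\|^2$.

*Proof.* Let $E(z)=\min_y\{c(y)+\frac12\|z-y\|^2\}$, so that $\nabla E(tx)=m(t)$. We have

$$
c(y(\beta))=E(\beta x)-\tfrac12\|m(\beta)\|^2,\qquad
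c^*(m(\alpha))=\tfrac12\|\alpha x\|^2-E(\alpha x)-\tfrac12\|y(\alpha)\|^2 .
$$

Write $\Delta=E(\beta x)-E(\alpha x)$. Completing the squares gives

$$
\ell(y,m)=\Delta-\tfrac12\|\beta x-y\|^2+\tfrac12\|\alpha x\|^2-\tfrac12\|\alpha x-m\|^2+R .
$$

Using $y+m=x$ and $\beta-\alpha=1/\tau$, we obtain

$$
\ell(y,m)-\langle y,m\rangle=\Delta-\tfrac12(\beta-1)^2\|x\|^2-\tfrac1\tau\langle x,m\rangle+R .
$$

The left side of (2.3) equals $\mu\|x\|^2+(1-\mu)\langle x,m\rangle$. Because $(1+r)^2/\tau=1-\mu$, the terms in $\langle x,m\rangle$ cancel, and

$$
-(1+r)^2(\ell+K)(y,m)=-C_0(x)-\mu\|x\|^2-(1+r)^2\big[\Delta-\tfrac12(\beta-1)^2\|x\|^2+R\big].
$$

On the other hand, integrating (6.1) gives

$$
\tau\|x\|^2\int_\alpha^\beta q=-C_0(x)-\mu\frac{\alpha+\beta}2\|x\|^2-(1+r)^2\Delta .
$$

Subtract the last two displays. The claim follows from $(1+r)^2=\tau(1-\mu)$ and $\frac{\alpha+\beta}2-1=\frac\tau2[(\beta-1)^2-(1-\alpha)^2]$. ∎

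### 6.2 Proof of Theorem 4.1

Let $x^*$ be optimal and put $z^*=(J(x^*),x^*-J(x^*))$. Then $\|z^*\|\le D$ and $\bar\pi(z^*)=\mathrm{OPT}$.

The inclusions $w_i-\xi_i\in\partial F(\xi_i)$ and $2\xi_i-w_i-\zeta_i\in\partial K(\zeta_i)$ imply

$$
F(\xi_i)+K(\zeta_i)-(F+K)(z^*)\le\langle w_i-w_{i+1},\,w_{i+1}-z^*\rangle .
$$

Let $\ell$ be any affine minorant of $F$, with slope $g$. Since $\ell(\zeta_i)\le F(\xi_i)-\langle g,w_i-w_{i+1}\rangle$, we get

$$
(\ell+K)(\zeta_i)-(F+K)(z^*)\le\tfrac12\|w_i-z^*-g\|^2-\tfrac12\|w_{i+1}-z^*-g\|^2 .
$$

Summing over $i$ and using convexity yields

$$
\mathrm{OPT}\le-(1+r)^2(\ell+K)(\bar\zeta)+\frac{3\|z^*+g\|^2}{2n}.\tag{6.2}
$$

This holds for all such $\ell$ simultaneously. Also $\bar x\in X$, because $K(\bar\zeta)<\infty$.

Suppose first that $\bar x=0$. Since $0\in\partial c(0)$, we have $F\ge0$, so we may take $\ell=0$. Then $K(\bar\zeta)\ge0$ and (6.2) prove the theorem.

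Otherwise, define $q$ as in Section 6.1 with $x=\bar x$. For $t\in[0,1]$ we have $C(t\bar x)\le tC(\bar x)$, and hence $\pi(t\bar x)\ge\|\bar x\|^2\,tq(t)$. For $t\in(\frac{j-1}n,\frac jn]$, admissibility gives

$$
tq(t)\le\max\Big\{0,\frac jn\,q\Big(\frac jn\Big)\Big\}+\frac1n\le P:=\frac{\pi(\hat x)}{\|\bar x\|^2}+\frac1n .
$$

Thus $q\le q_P$. By Definition 2.2, some $\alpha\in\mathcal I$ satisfies $H(q,\alpha)\le\rho_MP$. The corresponding minorant has slope $g=(m(\beta),y(\alpha))$, with $\|g\|\le\sqrt5D$. Lemma 6.1 and (6.2) now give

$$
\mathrm{OPT}\le\rho_M\|\bar x\|^2P+\frac{16D^2}n\le\rho_M\pi(\hat x)+\frac{(16+\rho_M)D^2}n .\qquad∎
$$

### 6.3 Proof of Theorem 4.2

We specify instances through $J$ and $C_0$, and convert them to markets in Step 4.

**Step 1: a scalar instance.** Choose $P>0$ with $\min_{\alpha\in\mathcal I}H(q_P,\alpha)>\rho P$. The function

$$
J_1(t)=\frac{q_P(t)-q_P(0)+t}{1-\mu}
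$$

is nondecreasing, nonexpansive and zero at $0$. It is therefore the proximal map of a closed convex function $c_1$ on $\mathbb R$. Take $C_0(t)=-q_P(0)t$ on $[0,1]$. The profit is then $tq_P(t)$, and the ray function of $x=1$ is $q_P$.

The continuous function $\alpha\mapsto y(\beta)+m(\alpha)$ is at most $1$ when $\beta=1$, and at least $1$ when $\alpha=1$. Fix $\alpha\in\mathcal I$ at which it equals $1$, and put

$$
y_1^\circ=y(\beta),\qquad m_1^\circ=m(\alpha),\qquad G=c_1(y_1^\circ)+c_1^*(m_1^\circ)-y_1^\circ m_1^\circ\in[0,\infty).
$$

At this point $\ell=F$ and $R=0$. Lemma 6.1 therefore gives

$$
H^\circ:=-(m_1^\circ-ry_1^\circ)^2-(1+r)^2(y_1^\circ m_1^\circ+G)+q_P(0)=H(q_P,\alpha)>\rho P.\tag{6.3}
$$

**Step 2: the reference instance.** Choose $\theta\in(0,1)$ with $H^\circ-3\theta>\rho(P+\theta)$, and set

$$
\gamma=\sqrt{\frac{G+\theta}r},\qquad \eta=\sqrt{\frac\theta{G+\theta}},\qquad b=\Big\lceil\frac4{\eta^2}\Big\rceil,\qquad d=\Big\lfloor\frac{T-1}b\Big\rfloor .
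$$

Assume $d\ge1$, so that $T\le2bd$. Write vectors as $x=(x_1,x')\in\mathbb R\times\mathbb R^{T-1}$. Let

$$
c_0(y)=c_1(y_1)+\frac r2\|y'\|^2,\qquad X=[0,1]\times\Big[0,\frac{(1+r)\gamma}{\sqrt d}\Big]^{T-1},
$$

and let $C_0(x)=-q_P(0)x_1$ on $X$. We may take $D^2=1+6b\gamma^2$.

The map $J_0=\operatorname{prox}_{c_0}$ is $J_0(x)=(J_1(x_1),x'/(1+r))$. The resulting profit $x_1q_P(x_1)-r\|x'\|^2$ is concave and at most $P$ on $X$.

**Step 3: planting a better point.** Split the first $bd$ coordinates of $\mathbb R^{T-1}$ into $d$ blocks of length $b$. Choose one coordinate in each block, uniformly and independently. Let $e$ be the unit vector equal to $1/\sqrt d$ on the chosen coordinates and zero elsewhere. Define

$$
y^\circ=(y_1^\circ,\gamma e),\qquad m^\circ=(m_1^\circ,r\gamma e),\qquad x^\circ=y^\circ+m^\circ\in X .
$$

Call a point $x\in\mathbb R^T$, and its pair $(y,m)=(J_0(x),x-J_0(x))$, *safe* if

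$$
r\|y'-\gamma e\|^2\ge G.\tag{6.4}
$$

The origin is safe. Let $\Phi(y,m)=c_0(y)+c_0^*(m)-\langle y,m\rangle$, so that $\Phi(y^\circ,m^\circ)=G$. The first coordinate contributes a nonnegative amount to $\Phi$. Since a safe pair has $m'=ry'$, it satisfies

$$
\min\{\Phi(y,m^\circ),\ \Phi(y^\circ,m)\}\ge\frac r2\|y'-\gamma e\|^2\ge\frac G2.\tag{6.5}
$$

Let $c_e$ be the supremum of the tangent planes $L_m(z)=\langle m,z\rangle-c_0^*(m)$, over all safe pairs, and of the additional plane

$$
L^\circ(z)=\langle m^\circ,z\rangle-c_0^*(m^\circ)+G/2 .
$$

For a safe pair $(y,m)$, (6.5) gives $c_0(y)-L^\circ(y)=\Phi(y,m^\circ)-G/2\ge0$. Hence $L_m$ attains the supremum at $y$, and $m\in\partial c_e(y)$.

Similarly, $L^\circ(y^\circ)=c_0(y^\circ)-G/2$, so $L^\circ(y^\circ)-L_m(y^\circ)=\Phi(y^\circ,m)-G/2\ge0$. Hence $m^\circ\in\partial c_e(y^\circ)$.

The function $c_e$ is proper, closed and convex. We have shown that $J_e=\operatorname{prox}_{c_e}$ agrees with $J_0$ at every safe point, and that $J_e(x^\circ)=y^\circ$. Since $\langle y^\circ,m^\circ\rangle=y_1^\circ m_1^\circ+G+\theta$, formulas (2.4) and (6.3) show that the profit of $x^\circ$ under $J_e$ is

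$$
H^\circ-(1+r)^2\theta\ge H^\circ-3\theta .
$$

**Step 4: smooth costs.** Let $\vartheta=\theta/D^2$. Replace $J_0$ and each $J_e$ by $\tilde J=(1-\vartheta)J+\vartheta I$. This is again a proximal map (Appendix A.1), and it is $\vartheta$-strongly monotone. Thus $\tilde B=\tilde J^{-1}-I$ is everywhere defined, single-valued and $(1+1/\vartheta)$-Lipschitz.

On $X$, the replacement adds $\vartheta(1-\mu)\langle x,x-J(x)\rangle\in[0,\theta]$ to the profit. The reference profit becomes a convex combination of the old one and $-\mu\|x\|^2-C_0(x)$, so it remains concave. It is at most $P+\theta$, whereas every planted instance has

$$
\mathrm{OPT}\ge H^\circ-3\theta>\rho(P+\theta).\tag{6.6}
$$

Realize all instances by (2.2), with the same $p_0$ and $v_0$. Take their entries to be constants exceeding $D$, so that prices and sales are positive on $X$. This proves properties 1 and 2 for any $\nu\le P$.

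**Step 5: the planted point stays hidden.** Fix $x$ independently of $e$, and let $y=J_0(x)$. If (6.4) fails, then

$$
2\gamma\langle y',e\rangle>\|y'\|^2+\theta/r\ge2\|y'\|\sqrt{\theta/r}.
$$

So $y'\ne0$, and the unit vector $w=y'/\|y'\|$ satisfies $\langle w,e\rangle>\eta$.

The variable $\langle w,e\rangle$ is a sum of $d$ independent terms. Its mean is at most $1/\sqrt b\le\eta/2$, and the squared ranges of the terms sum to at most $2/d$. By Hoeffding's inequality,

$$
\Pr[x\text{ is not safe}]\le\exp(-\eta^2d/4)\le\exp\big(-\eta^2T/(8b)\big).
$$

Fix the algorithm's random seed and run it on the reference instance. Attach a point $x$ to each query as follows.

- For a follower solve, use the queried point.
- For an evaluation of $A_j$ at $v$, use $x=\tilde J_0^{-1}((v_0-v)/\mu)$.

Add the output $\hat x$ to this list. The list does not depend on $e$.

If a listed point is safe, then $\tilde J_e(x)=\tilde J_0(x)$. By (2.2), the corresponding query has the same answer in both instances. If all listed points are safe, induction shows that the two runs coincide. In that case $\pi(\hat x)\le P+\theta$, and (6.6) gives $\rho\,\pi(\hat x)<\mathrm{OPT}$.

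Take $\nu=\min\{P,\eta^2/(24b)\}$. The probability that some listed point is not safe is at most $(\exp(\nu T)+1)\exp(-3\nu T)$, which is at most $\exp(-\nu T)$ for large $T$. Averaging over the seed proves property 3. ∎

### 6.4 Proof of Theorem 4.4

**(a)** Suppose first that $\lambda:=p(x)-rx\in\partial C(x)$. Then $S=\langle\lambda,x\rangle-C(x)\ge0$ and $\pi(x)=r\|x\|^2+S$.

For $z\in X$, put $y=J(z)-J(x)$ and $m=z-x-y$. Monotonicity gives $\langle y,m\rangle\ge0$. By convexity of $C$ and (2.3),

$$
\begin{aligned}
\pi(z)-S&\le\langle x+y+m,\ rx-m-\mu y\rangle\\
&\le r\|x\|^2-(1-r)\langle x,m-ry\rangle-\|m-ry\|^2\le\frac{(1+r)^2}4\|x\|^2 .
\end{aligned}
$$

Hence $\mathrm{OPT}\le\rho^{\rm mon}_M\pi(x)$. If instead $p(x)-rx+\delta\in\partial C(x)$, we apply this conclusion to the cost $C-\langle\delta,\cdot\rangle$ and obtain

$$
\mathrm{OPT}\le\rho^{\rm mon}_M\pi(x)+(1+\rho^{\rm mon}_M)D\|\delta\| .
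$$

The map $x\mapsto rx-p(x)$ is $r$-strongly monotone and 2-Lipschitz. Therefore the iteration

$$
x_{i+1}=\operatorname{prox}_{rC/4}\Big(x_i+\frac r4\big(p(x_i)-rx_i\big)\Big),\qquad x_0=0,
$$

contracts with factor $(1-\mu/4)^{1/2}$. Its optimality condition gives the perturbed inclusion at $x_{i+1}$, with

$$
\|\delta\|\le(2+4/r)\|x_{i+1}-x_i\|\le(2+4/r)D(1-\mu/4)^{i/2}.
$$

This proves (a).

**(b)** We modify Steps 1–3 of Section 6.3. Take $c_1(y)=ry^2/2$ and $C_0(x)=-2rx_1$. Replace the first factor of $X$ by $[0,\rho_M^{\rm mon}]$, and enlarge $D$ accordingly. The reference profit $2rx_1-r\|x\|^2$ is concave and at most $P:=r$.

With $s=(1-r)/(4r)$, put

$$
y_1^\circ=\frac1{1+r}+s,\qquad m_1^\circ=\frac r{1+r}-rs,\qquad G=rs^2 .
$$

Then $y_1^\circ+m_1^\circ=\rho^{\rm mon}_M$, and (6.3) is replaced by

$$
H^\circ:=-(m_1^\circ-ry_1^\circ)^2-(1+r)^2(y_1^\circ m_1^\circ+G)+2r\rho^{\rm mon}_M=\frac{(1+r)^2}4=\rho_M^{\rm mon}P .
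$$

Define $\theta,\gamma,e,y^\circ,m^\circ$ and safety as before. Every safe pair has the form $(y,ry)$, and

$$
\langle y^\circ-y,\ m^\circ-ry\rangle=r\Big(y_1-\frac1{1+r}\Big)^2-G+r\|y'-\gamma e\|^2\ge0 .
$$

The safe pairs together with $(y^\circ,m^\circ)$ therefore form a monotone set. Extend it to a maximal monotone operator, and let $J_e$ be its resolvent. As before, $J_e$ agrees with $J_0$ at safe points, and $x^\circ$ earns at least $H^\circ-3\theta$. Steps 4 and 5 now apply, with resolvents in place of proximal maps. ∎

## 7 Conclusion

The guarantee of [8] cannot be extended from implicitly convex games to all Cournot markets with convex follower costs. For one leader with exact follower solves, its best possible replacement is approximation within the factor $\rho_M$, or within $\rho_M^{\rm mon}$ for monotone followers.

Our lower bounds concern queries. We do not show that the same thresholds hold for explicitly given polyhedral followers under a complexity assumption, or that the particular devices of the VPP in [8] attain them. We also leave open the best factor when follower solves are confined to $X$.

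## Appendix A. Auxiliary Facts

### A.1 Proof of Lemma 2.1

We use two classical facts. By Minty's theorem, the resolvents of maximal monotone operators are exactly the everywhere defined firmly nonexpansive maps, and these form a convex set [3]. By a theorem of Moreau, the proximal maps of proper closed convex functions also form a convex set [15].

Condition (1.1) says that $v_j=(I+A_j)^{-1}(p)$. Hence the mean $v=\frac1M\sum_jv_j$ satisfies $v=(I+A)^{-1}(p)$ for a maximal monotone operator $A$. If the followers are optimizing, $A$ is a subdifferential. Thus $p-v\in A(v)$ and $p=a-x-Mv$.

Let $(p_0,v_0)$ be the solution at $x=0$, and put

$$
y=(v_0-v)/\mu,\qquad m=(p_0-v_0)-(p-v).
$$

Then $x=y+m$ and $p=p_0-x+(1-\mu)y$. Moreover,

$$
m\in B(y):=p_0-v_0-A(v_0-\mu y).
$$

The operator $B$ is maximal monotone and satisfies $0\in B(0)$. It is a subdifferential exactly when $A$ is. Reversing the substitution gives (2.2) and the converse. ∎

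### A.2 Proof of Proposition 4.3

Take $\alpha=1-u$. Then $\beta=1+u/\sqrt M$ and $(1-\mu)(\beta-1)^2=\mu u^2$. For every $P>0$ we have $q_P(t)\le P/t$ on $[\alpha,1]$ and $q_P(t)\le P-\mu(t-1)$ on $[1,\beta]$. Hence

$$
H(q_P,\alpha)\le\tau P\Big(\ln\frac1\alpha+\frac u{\sqrt M}\Big)=P\Big[1+\tau\Big(\ln\frac1{1-u}-u\Big)\Big].\tag{A.1}
$$

So the right side of (4.1) bounds $\rho_M$ from above for every $M$. For $M=1$ it is less than $1.0228$.

For admissible $q$, the derivative

$$
\partial_\alpha H(q,\alpha)=\tau\big[q(\beta)+\beta-1-q(\alpha)+\mu(1-\alpha)\big]
$$

is nondecreasing in $\alpha$. Any zero of it therefore minimizes $H(q,\cdot)$.

**The case $M\ge2$.** Keep $\alpha=1-u$ and take $P=\alpha\mu(1+\sqrt M)$. Since $\alpha\ge1/(1+\sqrt M)$, we have $P\ge\mu$. The inequality $P\le\alpha^2$ is equivalent to $\tau\ge(M+1)/(M-1)$, and hence to $\sqrt{M+1}\le M$, which holds. Both bounds on $q_P$ used in (A.1) are therefore equalities. Moreover,

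$$
\partial_\alpha H=\tau u\big[-P/\alpha+\mu(1+\sqrt M)\big]=0 .
$$

This proves (4.1). The asymptotic formula follows from $\tau=1+O(M^{-1/2})$ and $1-u=3M^{-1/2}+O(M^{-1})$.

**The case $M=1$.** Take $\sigma=0.936$, $P=\sigma^2$, and

$$
1-\alpha=\frac1{2\tau}+(1-\sigma)^2,\qquad \beta-1=\frac1{2\tau}-(1-\sigma)^2 .
$$

Then $\alpha<\sigma$. The function $q_P$ equals $2\sigma-t$ on $[\alpha,\sigma]$, $P/t$ on $[\sigma,1]$, and $P-(t-1)/2$ on $[1,\beta]$. Substitution gives $\partial_\alpha H=0$. To within $10^{-6}$,

$$
\int_\alpha^\beta q_P=0.152406,\qquad \tfrac12\big[(\beta-1)^2-\tfrac12(1-\alpha)^2\big]=0.001317 .
$$

With $\tau=3+2\sqrt2$, this gives $H(q_P,\alpha)/P>1.0226$. ∎
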